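# Estimating Influential Peer Quantiles Faster than Root-$n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantile social autoregression, each response depends on empirical quantiles of peer responses, and the quantile levels indicate which peers matter. Existing theory estimates one unknown level at rate $n^{-1/2}$ using instruments. We show that on networks with $n$ nodes, degrees of order $d$ and many reciprocated links, the minimax rate is $(nd)^{-1/2}$. The additional information comes from feedback: two friends occupy each other's influential rank unusually rarely. We turn this fact into moment conditions that need no instruments, covariates or knowledge of the error densities. They recover the number of influential levels and, given the signs of the effects, estimate every level with error $O_p\{(nd)^{-1/2}+d^{-2}\}$. The second term disappears in the Gaussian model. A lower bound matches $(nd)^{-1/2}$ up to a logarithmic factor on every admissible network, and exactly when neighbourhoods overlap little. Clustering is allowed, but nodes must not have too many near-duplicates, and an example shows that this restriction cannot be dropped.

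## 1. INTRODUCTION

### 1.1. Background and Related Literature

The linear-in-means model (Manski, 1993) gives all peers the same influence. Boucher et al. (2024) relaxed this restriction with a CES social norm. Houndetoungan (2025) and Herstad, Houndetoungan and Shin (2026) instead let responses depend on several peer quantiles. Their levels are chosen by the researcher, aided by a specification test, and their coefficients are estimated with instruments.

Wang, Huang, Lan and Tsai (2026), henceforth WHLT, made the level itself a parameter. In their quantile social autoregressive (QSAR) model, a doubly smoothed GMM estimator of one level is root-$n$ asymptotically normal. The result requires relevant instruments, a neighbourhood on which the parameter is identified, and degrees much larger than $n^{1/4}$. They leave several levels as an open problem. To our knowledge, theirs is the best available rate for an unknown level, and no lower bound is known.

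Large degrees are usually an obstacle. In linear models they can slow the estimation of peer effects to $(d/n)^{1/2}$ (Lee, 2004; Hayes and Levin, 2024; Wang and Jadbabaie, 2025). We find that they have the opposite effect on quantile levels.

### 1.2. Novelty, Challenges, and Contributions

We make three contributions. First, we recover the number and locations of several unknown levels from one network, without instruments and in the presence of arbitrary bounded individual effects. Second, we estimate the levels faster than root-$n$ whenever $d\gg n^{1/4}$, so that they can essentially be treated as known in later analysis. Third, we prove that $(nd)^{-1/2}$ is the minimax rate.

The information comes from jumps in the Jacobian determinant of the model. This determinant is classical in spatial likelihoods (Ord, 1975) and in piecewise linear simultaneous equations (Gouriéroux, Laffont and Monfort, 1980). Reading a density jump as evidence about behaviour is familiar from McCrary (2008). Tchuente (2026) uses the Jacobian of a social norm for a different purpose, namely to construct instruments.

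There are two main challenges. The informative events occur at resolution $1/d$, where changing one error can alter the peer ranks of $d$ nodes, so bounded-difference arguments are too crude. We use an exact change of variables, in the spirit of Ramer (1974) and Stein (1981), and resampling arguments in the spirit of Chatterjee (2007). In addition, overlapping feedback loops could obscure the signal. We show that they are rare through a network version of the Bahadur (1966) representation.

### 1.3. Organization

Section 2 presents the model, Section 3 the estimators, and Section 4 the theorems. Section 5 gives network examples and Section 6 concludes. All proofs are in the supplementary material that follows.

## 2. Quantile Social Autoregressive Model with Unknown Levels

### 2.1. Notation and Model

The network is fixed and observed. Node $i$ has peer set $\mathcal A_i\not\ni i$ of size $d_i$, where $d\le d_i\le\kappa d$. Let $\mathcal E$ be the set of ordered pairs $(j,a)$ with $a\in\mathcal A_j$ and $j\in\mathcal A_a$. Unmarked norms and Lipschitz constants refer to the supremum norm and the maximum absolute row sum.

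For $y\in\mathbb R^n$, let $y_{i,(r)}$ be the $r$-th smallest peer value of $i$. With $\tau(x)=(1-|x|)_+$ and $\ell_i(z)=1+(d_i-1)z$, the quantile social norm of WHLT is
$$y_i^\dagger(z)=\sum_r\tau\{r-\ell_i(z)\}\,y_{i,(r)}.$$
We study
$$Y=R_{\theta_0}(Y)+U,\qquad R_\theta(y)=\sum_{q=1}^J\lambda_q\,y^\dagger(z_q),\qquad\theta=(\lambda_q,z_q)_{q\le J},\tag{2.1}$$
where $J\ge0$ is unknown. The QSAR model is the case $J=1$, $U_i=X_i^\top\beta+\varepsilon_i$. For fixed positive constants, the true parameter satisfies
$$|\lambda_q|\ge c_\lambda,\quad\sum_q|\lambda_q|\le\bar\lambda<1,\quad z_q\in[\delta,1-\delta],\quad z_{q+1}-z_q\ge50\kappa^2/d.\tag{2.2}$$
Thus two levels need only be a bounded number of ranks apart. As in WHLT, $R_\theta$ is a $\bar\lambda$-contraction, so $Y$ is uniquely determined by $U$.

### 2.2. Feedback through Reciprocated Links

Put $b_i^\theta(r)=\sum_q\lambda_q\tau\{r-\ell_i(z_q)\}$. Away from ties, $B_\theta(y)=\nabla R_\theta(y)$ has entry $b_a^\theta(r)$ in position $(a,j)$ when $j$ has rank $r$ in $\mathcal A_a$, and zero when $j\notin\mathcal A_a$. Let $V_\theta=(I-B_\theta)^{-1}$. If the $U_i$ are independent with densities $f_i$, then $Y$ has density
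$$\det\{I-B_{\theta_0}(y)\}\prod_if_i\{y_i-R_{\theta_0,i}(y)\}.\tag{2.3}$$

Suppose $j$ has rank $r$ in $\mathcal A_a$ and $a$ has rank $s$ in $\mathcal A_j$. In the absence of other feedback, this pair contributes to the determinant the factor
$$D^\theta_{ja}(r,s)=1-b_a^\theta(r)\,b_j^\theta(s).$$
The distribution of mutual ranks therefore has a hole of mass $\lambda_q^2$, centred exactly at $(\ell_a(z_q),\ell_j(z_q))$. About $n/d$ pairs fall near it, which suggests that its centre can be located to within $(d/n)^{1/2}$ ranks. One rank corresponds to $1/d$ on the quantile scale, giving $(nd)^{-1/2}$. The rest of the paper makes this calculation rigorous.

## 3. Moment Conditions and Estimation Algorithms

### 3.1. Moment Conditions

Fix a small constant $\eta>0$ and set $h=\eta/d$. Let $T_{aj}(r)$ be the $r$-th smallest of $\{y_l:l\in\mathcal A_a\setminus\{j\}\}$. For $(j,a)\in\mathcal E$ and ranks $r,s$, define
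$$\xi=(\xi_1,\xi_2)=\big(y_j-T_{aj}(r),\ y_a-T_{ja}(s-1)\big).$$
Let $\mathrm{gap}$ be the smallest of the three spacings
$$T_{aj}(r)-T_{aj}(r-1),\qquad T_{aj}(r+1)-T_{aj}(r),\qquad T_{ja}(s)-T_{ja}(s-1).$$
Set
$$\chi=\min\{1,(\mathrm{gap}/h-1)_+\},\qquad\phi^{rs}_{ja}(y)=h\,\tau(\xi_1/h)\,\tau(2\xi_2/h-1)\,\chi.$$
When $\phi_{ja}^{rs}\ne0$, node $a$ has rank $s$ in $\mathcal A_j$. Node $j$ then has rank $r$ in $\mathcal A_a$ if $\xi_1<0$, and rank $r+1$ if $\xi_1>0$.

The *box* with centre $z^*$ and radius $\varrho$ consists of the ranks with $|r-\ell_a(z^*)|\le\varrho$ and $|s-\ell_j(z^*)|\le\varrho$. Given bounded deterministic weights $g_{ja}(r,s)$ on the box, define a vector field $u$ by
$$u_j(y)=\sum_{a:(j,a)\in\mathcal E}\ \sum_{(r,s)\in\text{box}}G_{ja}(r,s)\,\phi_{ja}^{rs}(y),\qquad G_{ja}(r,s)=\sum_{r'\le r:\ (r',s)\in\text{box}}g_{ja}(r',s).\tag{3.1}$$
Our sample moment is
$$M_u(\theta)=\operatorname{tr}\{\nabla u(Y)\,V_\theta(Y)\}.$$
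Integration by parts gives $\mathrm E\{M_u(\theta_0)+\sum_j(\log f_j)'(U_j)u_j\}=0$. Since $u=O(h)$ while $\nabla u=O(1)$, the unknown scores contribute only a term of relative order $1/d$.

### 3.2. Estimation Algorithms

Put $\varrho_0=\kappa+1$, $\varrho_1=2\kappa+6$ and $\varrho_2=\kappa\varrho_1+1$. Write $\|\theta-\theta'\|=\max_q\max\{|\lambda_q-\lambda_q'|,\ d|z_q-z_q'|\}$.

**Algorithm 1 (Detection of the levels).**

1. For each $z^*\in d^{-1}\mathbb Z\cap[\delta/2,1-\delta/2]$, form (3.1) with radius $\varrho_0$ and $g\equiv1$.
2. Flag $z^*$ if $|\operatorname{tr}\nabla u(Y)|>n/(d\log n)$.
3. Split the flagged points into clusters wherever consecutive points are more than $2\varrho_1/d$ apart.
4. Return the number $\widehat J$ of clusters and the smallest point $\widetilde z_q$ of each.

**Algorithm 2 (Refinement).**

1. Let $\widetilde\Theta$ be the set of $\theta$ with the given coefficient signs, $|\lambda_q|\ge c_\lambda$, $\sum_q|\lambda_q|\le\bar\lambda$ and $|z_q-\widetilde z_q|\le\varrho_1/d$. Choose a minimal $\eta$-net of $\widetilde\Theta$.
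2. For each net point $\theta^*$ and each $q$, form two fields (3.1) with centre $\widetilde z_q$, radius $\varrho_2$, and weights
$$g=D_{ja}^{\theta^*}(r,s)\qquad\text{and}\qquad g=D_{ja}^{\theta^*}(r,s)\,\frac{d\{r-\ell_a(\widetilde z_q)\}}{d_a-1}.$$
3. Return a minimizer $\widehat\theta$ of $\max_u|M_u(\theta)|$ over $\widetilde\Theta$. The maximum is over these fields, whose number is bounded in $n$.

The *Gaussian model* has $U\sim N(X\beta,\sigma^2I)$, where $\beta$ and $\sigma$ are unknown. We take the dimension of $\beta$ to be fixed, and $\|X_i\|$, $\|\beta\|$, $\sigma$, $1/\sigma$ and $\|(X^\top X/n)^{-1}\|$ to be at most $L$. In this model we replace $M_u(\theta)$ by
$$M_u(\theta)-\widehat\sigma^{-2}(\theta)\sum_j\widehat e_j(\theta)\,u_j(Y).\tag{3.2}$$
Here $\widehat e(\theta)$ is the residual from regressing $Y-R_\theta(Y)$ on $X$, and $\widehat\sigma^2(\theta)$ is its mean square truncated to $[L^{-2},L^2]$.

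## 4. Theoretical Results

All statements hold along arbitrary sequences of networks, parameters and densities satisfying the assumptions with fixed constants. They are therefore uniform over these classes.

### 4.1. Recovery and Estimation of the Levels

**Assumption 1: (Network)** For constants $\kappa\ge1$ and $\gamma\in(0,1/2)$:

(i) $n^\gamma\le d\le n^{1-\gamma}$, $d\le d_i\le\kappa d$, and all in-degrees are at most $\kappa d$.

(ii) $|\mathcal E|\ge nd/\kappa$.

(iii) For every $i$ and $\epsilon\in[n^{-\gamma},1/2]$, at most $\kappa\epsilon^\gamma d$ nodes $m$ satisfy $|\mathcal A_i\triangle\mathcal A_m|\le\epsilon d$.

Part (ii) asks that a fixed fraction of links be reciprocated, and holds for undirected networks. Part (iii) limits near-duplicate peer sets but does not limit clustering.

**Assumption 2: (Errors)** The $U_i$ are independent, with positive $C^1$ densities satisfying $|(\log f_i)'(x)|\le L(1+|x|)$ and $\mathrm E|U_i|\le L$.

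The densities are unknown and may all differ. By conditioning, Assumption 2 covers $U_i=\alpha_i+\varepsilon_i$, where the bounded effects $\alpha_i$ may depend arbitrarily on one another and on the network. It suffices that the $\varepsilon_i$ satisfy the assumption given these effects and the network. The effects can contain covariates, contextual effects, common shocks and latent traits that drive link formation.

**Theorem 1 (Recovery of the levels).** *Suppose (2.2) and Assumptions 1–2 hold, and $\eta$ is a sufficiently small constant. With probability tending to one, $\widehat J=J$ and $\max_q|\widetilde z_q-z_{0q}|\le\varrho_1/d$.*

Theorem 1 uses no information on signs. It already beats root-$n$ when $d\gg n^{1/2}$, and the case $J=0$ gives a consistent test for peer effects. Our main result sharpens it.

**Theorem 2 (Rate of convergence).** *Under the conditions of Theorem 1, suppose that $J\ge1$ and that Algorithm 2 is given the signs of the $\lambda_{0q}$. Then*
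$$\max_q|\widehat z_q-z_{0q}|=O_p\{(nd)^{-1/2}+d^{-2}\},\qquad\max_q|\widehat\lambda_q-\lambda_{0q}|=O_p\{(d/n)^{1/2}+d^{-1}\}.$$
*In the Gaussian model with the moments (3.2), the terms $d^{-2}$ and $d^{-1}$ are absent.*

The levels are thus estimated with error $o_p(n^{-1/2})$ as soon as $d\gg n^{1/4}$, the degree condition of WHLT. The term $d^{-2}$ is dominated when $d\ge n^{1/3}$. Any consistent estimator of the signs may replace the true signs.

**Corollary 1 (Oracle property).** *Under the conditions of Theorem 2, if $d\gg n^{1/4}\log n$, then*
$$\max_{i,q}|Y_i^\dagger(\widehat z_q)-Y_i^\dagger(z_{0q})|=o_p(n^{-1/2}).$$

Consequently, sample moments with bounded instruments change by $o_p(n^{-1/2})$ when the estimated levels replace the true ones in the regressors. No smoothing is needed.

### 4.2. Minimax Lower Bounds

The lower bounds hold even when everything except the level is known.

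**Theorem 3 (Optimality).** *Let $J=1$, let $\lambda\in(0,1)$ be fixed, and let the $U_i$ be independent $N(0,1)$.*

*(a) On every network satisfying Assumption 1(i), for large $n$,*
$$\inf_{\widehat z}\ \sup_{z\in[\delta,1-\delta]}\Pr\nolimits_z\big\{|\widehat z-z|\ge c\,(nd)^{-1/2}(\log n)^{-3/2}\big\}\ge1/4.$$

*(b) If the network is also undirected and $|\mathcal A_i\cap\mathcal A_m|\le dn^{-\gamma}$ for all $i\ne m$, the logarithmic factor can be removed.*

The networks in (b) satisfy all of Assumption 1. Hence $(nd)^{-1/2}$ is the exact minimax rate over our class in the Gaussian model. It is also exact with unknown densities when $d\ge n^{1/3}$. The next result shows that reciprocity alone is not enough.

**Proposition 1 (Duplicate peer sets).** *In the setting of Theorem 3, let the network be a disjoint union of complete bipartite graphs $K_{d,d}$ satisfying Assumption 1(i). Then the bound in (a) holds with $cn^{-1/2}$ in place of $c\,(nd)^{-1/2}(\log n)^{-3/2}$.*

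## 5. Network Examples

**Example 1** (Dyad independence and stochastic block networks). Take an undirected graph with independent edges, all of probability of order $n^{a-1}$, where $0<a<1$. By Chernoff's bound, with high probability all degrees have order $d=n^a$ and any two nodes have $O(d^2/n+\log n)$ common peers. Theorems 1–3 apply, including Theorem 3(b). The first two network designs of WHLT have $a=0.38$, for which the minimax rate is $n^{-0.69}$. Their third design has an unbounded degree ratio and is not covered.

**Example 2** (Spatial networks). Place the nodes uniformly on the two-dimensional torus and link those within a fixed distance, chosen so that $d\asymp n^a$. Two discs whose centres are $x\le1$ radii apart differ on a fraction of order $x$ of their area. By Chernoff's bound, for small $\gamma$ the count in Assumption 1(iii) is $O(\epsilon^2d)$ with high probability. Theorems 1, 2 and 3(a) therefore apply despite strong clustering.

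## 6. Concluding Remark

Feedback between peers reveals the influential quantiles with a precision that improves with the degree. Our results are asymptotic, and we make no finite-sample claim. The signal has order $\lambda_q^2$ and relies on the exact form of the norm and on accurately measured responses.

Several questions remain open. We have not derived a limit distribution or removed the sign information from Theorem 2. We also do not know the optimal rate with unknown densities when $d<n^{1/3}$.

## SUPPLEMENTARY MATERIAL

### S1. Auxiliary Lemmas

Constants $c,C$ depend only on the constants in the assumptions, and not on $\eta$ unless stated. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. We write $R,B,V$ for the true quantities at $Y$, so that $\partial Y/\partial U=V$ almost surely. Put
$$\mu=ndh^2=\eta^2n/d,\qquad w=(\log n)^2/d,\qquad w_1=w\log n,\qquad K=\lceil(\log\log n)^2\rceil.$$
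Then $\bar\lambda^K$ is smaller than every negative power of $\log n$, while $(\log n)^{CK}=n^{o(1)}$.

Under Assumption 2, $\log f_i$ varies by at most $L$ within distance $1/(2+|x|)$ of $x$. Integrating $(1+|\cdot|)f_i$ over that interval gives $f_i\le C$. Markov's inequality gives a point of $[-2L,2L]$ where $f_i\ge1/(8L)$. Hence the $f_i$ are uniformly Lipschitz and bounded below on compact sets. Their distribution functions are denoted by $F_i$.

**Lemma 1.** *Let $S$ be a set of nodes, let $T:\mathbb R^{S^c}\to\mathbb R^S$ be 1-Lipschitz, and put $\xi=Y_S-T(Y_{S^c})$. Given $U_{S^c}$, the map $U_S\mapsto\xi$ is a bi-Lipschitz bijection with Jacobian determinant in $[C^{-|S|},C^{|S|}]$. In particular, $\xi$ has conditional density at most $C^{|S|}$.*

*Proof.* Given $U_{S^c}$ and $Y_S$, the equations indexed by $S^c$ have a unique solution. Two such solutions satisfy $\|\Delta Y_{S^c}\|\le\bar\lambda\max(\|\Delta Y_S\|,\|\Delta Y_{S^c}\|)$, so $Y_{S^c}$ is $\bar\lambda$-Lipschitz in $Y_S$. Both $Y_S\mapsto U_S$ and $Y_S\mapsto\xi$ are therefore the identity minus a $\bar\lambda$-contraction. Such maps are bi-Lipschitz bijections, and the eigenvalues of their derivatives lie within $\bar\lambda$ of 1. ∎

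Call a rank in $\mathcal A_i$ *central* if it lies in $[\delta d_i/4,(1-\delta/4)d_i]$.

**Lemma 2.** *There is an event $\Omega$, holding w.o.p., on which:*

*(a) $\|R\|$ and all central order statistics are bounded by $C$;*

*(b) consecutive central order statistics differ by at most $w$;*

*(c) no subinterval of $[-n,n]$ of length $w$ contains more than $C\log^2n$ peer responses of one node.*

*Moreover, let $j\in\mathcal A_a$ and $0<x\le1$. Let $H$ be the event that $j$ has central rank in $\mathcal A_a$ and no peer of $a$ has a response in $(Y_j,Y_j+x)$. For every Borel set $A$,*
$$\Pr(\Omega,\ H,\ Y\in A)\le e^{-cdx}\Pr\{\operatorname{dist}(Y,A)\le x\}.\tag{S.1}$$

*Proof.* Let $M=16L/\delta$. Let $\Omega_0$ be the event that every $i$ has fewer than $\delta d_i/8$ peers with $|U_l|>M$. It holds w.o.p. by Hoeffding's inequality. On $\Omega_0$, central order statistics are bounded by $M+\|R\|$. Thus $\|R\|\le\bar\lambda(M+\|R\|)$, which gives (a).

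By Lemma 1, a fixed interval of length $2w$ contains $k$ peers of a given node with probability at most $(C\kappa dw/k)^k$. A union bound gives (c).

We prove (S.1) with $\Omega_0$ in place of $\Omega$. On $\Omega_0\cap H$, let $\Sigma=\{l\in\mathcal A_a:Y_l\ge Y_j+x\}$. For a suitable constant $C_1$, all $l\in\Sigma$ have $U_l\ge-C_1$, and at least $\delta d/8$ of them have $U_l<C_1$. For $l\in\Sigma$, replace $F_l(U_l)$ by
$$F_l(U_l)-tx\{F_l(C_1)-F_l(U_l)\}_+.$$
For a small constant $t$, this moves $U$ by at most $(1-\bar\lambda)x/5$, and hence moves $Y$ by at most $x/5$. In the new configuration, $\Sigma$ is the set of peers of $a$ above $Y_j+x/2$. The transformation is therefore injective on $\Omega_0\cap H$. In the uniform coordinates $F_l(U_l)$ it expands volume by at least $(1+tx)^{\delta d/8}$. This proves (S.1).

Taking $x=w$ and $A=\mathbb R^n$, and summing over $(a,j)$, gives (b). Let $\Omega$ be the intersection of $\Omega_0$ with (b) and (c). ∎

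Fix $z^*\in[\delta/2,1-\delta/2]$ and let $\mathcal L=\{z^*,z_{01},\dots,z_{0J}\}$. Draw an *arc* $i\to l$ if $l\in\mathcal A_i$ and $|Y_l-Y_i^\dagger(z)|\le w_1$ for some $z\in\mathcal L$. On $\Omega$, each node has at most $C\log^3n$ outgoing arcs. These include all peers whose rank is within $O(1)$ of some $\ell_i(z)$, $z\in\mathcal L$. Call such ranks *relevant*.

**Lemma 3.** *Let $U\in\Omega$, and change $U_S$ arbitrarily, where $|S|\le3\log n$.*

*(a) The vectors $R$ and $Y_{S^c}$, and all $Y_{i,(r)}$ with $\delta d_i/3\le r\le(1-\delta/3)d_i$, change by at most $C|S|w$.*

*(b) Suppose $|S|\le3$, and no node reachable from $i$ by at most $K$ arcs lies in $S$ or has a peer in $S$. Then $Y_i$ and the relevant order statistics of $i$, including their leave-one-out versions, change by at most $C\bar\lambda^Kw$.*

*Proof.* Let $\Delta$ be the largest change in $Y_{S^c}$. The new $r$-th order statistic lies between $Y_{i,(r-|S|)}-\Delta$ and $Y_{i,(r+|S|)}+\Delta$. Hence $\Delta\le\bar\lambda(|S|w+\Delta)$, proving (a).

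If $i$ has no peer in $S$, all its peers move by $O(w)=o(w_1)$. Its relevant order statistics are then attained by its out-neighbours in both configurations, and move no more than those nodes do. If also $i\notin S$, then $Y_i$ moves by at most $\bar\lambda$ times that amount. Iterating proves (b). ∎

Call a triple $(j;a,m)$ with $j\in\mathcal A_a\cap\mathcal A_m$ *close* if $|Y_a^\dagger(z)-Y_m^\dagger(z')|\le w_1\log n$ for some $z,z'\in\mathcal L$. Let $N_{\rm cl}$ be the number of close triples.

**Lemma 4.** *For some $c>0$, $N_{\rm cl}\le n^{1-c}d^2$ w.o.p.*

*Proof.* **Step 1: deterministic centring.** For $x\in\mathbb R^n$, let $t_i(z;x)$ solve $\sum_{l\in\mathcal A_i}F_l(t-x_l)=zd_i$. This solution is 1-Lipschitz in $x$. Hence $\bar R_i=\sum_q\lambda_{0q}t_i(z_{0q};\bar R)$ has a unique solution, and it is bounded. Put $t_i^z=t_i(z;\bar R)$.

The vector $U+\bar R$ has independent coordinates. By Hoeffding's inequality, its peer quantiles lie within $Cd^{-1/2}\log n$ of the $t_i^z$ w.o.p. By contraction, w.o.p.
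$$\|R-\bar R\|\le\nu,\qquad\max_{i,\,z\in\mathcal L}|Y_i^\dagger(z)-t_i^z|\le\nu,\qquad\nu=Cd^{-1/2}\log n.\tag{S.2}$$

**Step 2: linearization.** Fix $i$, $z\in\mathcal L$, and $t$ with $|t-t_i^z|\le2\nu$. Put $s_{il}=t_i^z-\bar R_l$ and $Z=\sum_{l\in\mathcal A_i}\omega_l$, where
$$\omega_l=1(U_l\le t-R_l)-F_l(t-R_l)-1(U_l\le s_{il})+F_l(s_{il}).$$
Let $U^{(l)}$ be $U$ with $U_l$ resampled independently, and let $Z^{(l)}$ be the corresponding value of $Z$. Suppose that $U^{(l)}$ lies in $\Omega$ and satisfies (S.2). By Lemma 3(a), $R_l$ stays within $Cw$ of a constant as $U_l$ varies. Together with Lemma 2(c), this gives
$$|\mathrm E(\omega_l\mid U^{(l)})|\le Cw,\qquad\mathrm E(|\omega_l|\mid U^{(l)})\le C\nu,\qquad|Z-Z^{(l)}|\le b:=C\log^2n.$$
For even $p$, write $Z^p=\sum_l\omega_l(Z^{(l)})^{p-1}+\sum_l\omega_l\{Z^{p-1}-(Z^{(l)})^{p-1}\}$. Then
$$\mathrm EZ^p\le Cb\,\mathrm E|Z|^{p-1}+C_p\,d\nu b\,\mathrm E(|Z|+b)^{p-2}+1,$$
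so $\|Z\|_{L^p}\le C_pd^{1/4}\log^2n$. Thus $|Z|\le d^{0.3}$ w.o.p., simultaneously for all $i$ and all such $t\in d^{-1}\mathbb Z$.

Take the grid point $t$ nearest to $Y_i^\dagger(z)$. The number of peers below it is $zd_i+O(\log^2n)$. Taylor expansion of $F_l$ gives
$$Y^\dagger(z)-t^z=\Pi^z(R-\bar R)+\zeta^z+O(d^{-0.7}),$$
where, for $l\in\mathcal A_i$,
$$\Pi^z_{il}=\frac{f_l(s_{il})}{\sum_{l'\in\mathcal A_i}f_{l'}(s_{il'})}\asymp\frac1d,\qquad\zeta_i^z=\sum_{l\in\mathcal A_i}\Pi^z_{il}\,\frac{F_l(s_{il})-1(U_l\le s_{il})}{f_l(s_{il})},$$
and $\Pi^z_{il}=0$ otherwise. Put $\bar B=\sum_q\lambda_{0q}\Pi^{z_{0q}}$ and $\bar V=(I-\bar B)^{-1}$. Solving for $R-\bar R$ gives, w.o.p.,
$$Y^\dagger(z)=\Lambda^z+O(d^{-0.7}),\qquad\Lambda^z=t^z+\zeta^z+\Pi^z\bar V\sum_q\lambda_{0q}\zeta^{z_{0q}}.\tag{S.3}$$

**Step 3: anti-concentration.** The difference $\Lambda_a^z-\Lambda_m^{z'}$ is a constant plus $\sum_l\varphi_l(U_l)$. Each $\varphi_l$ is a centred step function, bounded by $C/d$, with jumps in a fixed compact interval. From the definitions,
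$$x_l:=\int f_l\,d\varphi_l=\{(\Pi_a^z-\Pi_m^{z'})\bar V\}_l,$$
where $\Pi_a^z$ denotes row $a$. Integrate by parts on a slightly larger interval. There $|f_l'|\le Cf_l$, and $\varphi_l$ is constant near both endpoints. This yields $x_l^2\le C\operatorname{Var}\varphi_l(U_l)$.

The matrix $\bar B$ has bounded absolute row and column sums, so its spectral norm is bounded. Consequently,
$$\operatorname{Var}(\Lambda_a^z-\Lambda_m^{z'})\ge c\|x\|_2^2\ge c\|\Pi_a^z-\Pi_m^{z'}\|_2^2\ge c|\mathcal A_a\triangle\mathcal A_m|/d^2.$$
Let $\epsilon=n^{-c_1}$ with $0<c_1\le\gamma/10$. If $|\mathcal A_a\triangle\mathcal A_m|>\epsilon d$, the Berry–Esseen theorem gives
$$\Pr\big(|\Lambda_a^z-\Lambda_m^{z'}|\le2\epsilon d^{-1/2}\big)\le C\epsilon^{1/2}+C(\epsilon d)^{-1/2}\le C\epsilon^{1/2}.$$

**Step 4: concentration.** Define
$$Q=\frac1{nd^2}\sum_{z,z'\in\mathcal L}\ \sum_{(j;a,m)}\tau\Big\{\frac{d^{1/2}}{2\epsilon}(\Lambda_a^z-\Lambda_m^{z'})\Big\}.$$
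By (S.3), $N_{\rm cl}\le2nd^2Q$ w.o.p. Step 3 and Assumption 1(iii) give $\mathrm EQ\le C(\epsilon^{1/2}+\epsilon^\gamma)$.

Let $\bar B_+=\sum_q|\lambda_{0q}|\Pi^{z_{0q}}$, and let $\iota_l$ be the $l$-th column sum of $\sum_{z\in\mathcal L}\sum_{k\ge0}\Pi^z\bar B_+^k$. Changing $U_l$ changes $Q$ by at most $Cd^{1/2}\iota_l/(n\epsilon)$. The row sums are bounded, so $\sum_l\iota_l\le Cn$.

The column sums of $\Pi^z\bar B_+^k$ are at most $\bar\lambda^k\min(C^{k+1},Cn/d)$. Choose $c_2\in(0,1)$ with $\bar\lambda C^{c_2}<1$. Then $\max_l\iota_l\le C(n/d)^{1-c_2}$, and McDiarmid's (1989) inequality gives
$$\Pr(Q>\mathrm EQ+\epsilon)\le\exp\{-c\,\epsilon^4(n/d)^{c_2}\}.$$
Taking $c_1<\gamma c_2/4$ completes the proof. ∎

Call $(j,a)$ a *loop* if $j\to a\to j$. A loop is *tangled* if some walk of at most $K$ arcs leaves $\{j,a\}$ and returns to it.

**Lemma 5.** *For some $c>0$, w.o.p. there are at most $(n/d)\log^7n$ loops and at most $n^{1-c}/d$ tangled loops.*

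*Proof.* Prescribe a set of arcs whose heads include every node of $S$, where $|S|\le3\log n$. Prescribe also some triples $(j;a,m)$ for which $a\to j$ and $m\to j$ are among these arcs. We claim that
$$\Pr(\Omega,\text{ all the arcs are present})\le(Cw_1)^{|S|}\Pr(\text{all the triples are close}).\tag{S.4}$$

Given $U_{S^c}$, suppose the event on the left occurs for some value of $U_S$, and fix that value as a reference. By Lemma 3(a), the event confines each $U_l=Y_l-R_l$, $l\in S$, to $J+1$ intervals of length $Cw_1$. The same lemma shows that the triples are close for every value of $U_S$. This proves (S.4).

Take $t=\lceil\log n\rceil$. By (S.4), the expected number on $\Omega$ of ordered $t$-tuples of node-disjoint loops is at most $\{C(n/d)\log^6n\}^t$. Each node lies in $O(\log^3n)$ loops. If there are more than $x=(n/d)\log^7n$ loops, there are therefore at least $(x/2)^t$ such tuples. Markov's inequality proves the first claim.

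After possibly exchanging $j$ and $a$, a tangled loop yields a *pattern*: the loop together with arcs
$$v_0\to v_1\to\dots\to v_k\to j.$$
Here $v_0\in\{j,a\}$, $1\le k<K$, and $v_1,\dots,v_k$ are distinct nodes outside $\{j,a\}$. Given the triple $(j;a,v_k)$, there are at most $2(\kappa d)^{k-1}$ choices for the remaining nodes.

For fixed $t$, (S.4) and Lemma 4 bound the expected number on $\Omega$ of ordered $t$-tuples of disjoint patterns by
$$\mathrm E\Big\{N_{\rm cl}\sum_{k<K}2(\kappa d)^{k-1}(Cw_1)^{k+2}\Big\}^t\le(n^{1-c+o(1)}/d)^t,$$
where we may assume $c<\gamma$. Patterns are strongly connected and have at most $K+1$ nodes, so each node lies in $n^{o(1)}$ of them. As before, the probability of $\Omega$ and more than $n^{1-c/2}/d$ patterns is at most $n^{-ct/2+o(1)}$. Since $t$ is arbitrary, the second claim follows. ∎

We record a consequence of being untangled. Let $B'$ be supported on the arcs, with $\|B'\|\le\bar\lambda$, and let $V'=(I-B')^{-1}$. For an untangled loop $(j,a)$ and any out-neighbour $l\notin\{j,a\}$ of $j$ or $a$,
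$$\begin{pmatrix}V'_{jj}&V'_{ja}\\V'_{aj}&V'_{aa}\end{pmatrix}\approx\begin{pmatrix}1&-B'_{ja}\\-B'_{aj}&1\end{pmatrix}^{-1},\qquad V'_{lj}\approx0,\qquad V'_{la}\approx0.\tag{S.5}$$
Indeed, the Neumann series of the two sides agree in all orders below $K$. The errors are thus $O(\bar\lambda^K)$, and are Lipschitz in $B'$ with constant $O(K\bar\lambda^K)$.

**Lemma 6.** *Let $u$ be a field (3.1) and $N=\#\{j:u_j(Y)\ne0\}$. Then $\mathrm EN\le C\mu$, and for $0<t\le c$ and $x>0$,*
$$\Pr\{\Omega,\ |M_u(\theta_0)|>x/t+C(t+h)N\}\le2e^{-x}.\tag{S.6}$$
*In the Gaussian model, the same bound holds for $M_u(\theta_0)+\sum_j(\log f_j)'(U_j)u_j$ without the term $hN$.*

*Proof.* Lemma 1 gives $\Pr(\|\xi\|\le h)\le Ch^2$, so $\mathrm EN\le C\mu$.

Each $\phi_{ja}^{rs}$ is 8-Lipschitz, and only one peer of $j$ can have rank $s$. Hence $u$ is $C$-Lipschitz and $\|u\|\le Ch$. For $|t|\le c$, the map $U\mapsto U+tu(Y(U))$ is a bi-Lipschitz bijection. With $A=\nabla u(Y)V$, a change of variables gives
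$$\mathrm E\Big[\det(I+tA)\prod_j\frac{f_j(U_j+tu_j)}{f_j(U_j)}\Big]=1.$$
The eigenvalues of $tA$ have modulus at most $1/2$, and their squared moduli sum to at most $t^2\|A\|_{\rm F}^2$. Almost surely $A$ has at most $N$ nonzero rows, each with bounded absolute sum. Therefore
$$\log\det(I+tA)\ge tM_u(\theta_0)-Ct^2N.$$

On $\Omega$, $u_j\ne0$ implies $|U_j|\le C$. The logarithm of the product is then at least $-C|t|hN$. In the Gaussian model it is at least $t\sum_j(\log f_j)'(U_j)u_j-Ct^2N$. Apply Markov's inequality with both signs of $t$. ∎

The last lemma measures the hole. For $e=(j,a)\in\mathcal E$, put
$$\rho_e=f_j\{Y_a^\dagger(z^*)-R_j\}\,f_a\{Y_j^\dagger(z^*)-R_a\}.$$
On $\Omega$, $c\le\rho_e\le C$, so $h^2\sum_e\rho_e\asymp\mu$.

Take $r=\lfloor\ell_a(z^*)\rfloor+p$ and $s=\lfloor\ell_j(z^*)\rfloor+p'$ for fixed integers $p,p'$. Let $\psi:\mathbb R^2\to[0,1]$ be a fixed measurable function supported on $(-1,0)\times(0,1)$ or on $(0,1)^2$. In the two cases let $D_e$ equal $D^{\theta_0}_{ja}(r,s)$ and $D^{\theta_0}_{ja}(r+1,s)$, respectively.

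**Lemma 7.** *For any deterministic $c_e\in[-1,1]$, with probability tending to one,*
$$\Big|\sum_{e\in\mathcal E}c_e\Big\{\psi(\xi/h)\chi-h^2\rho_eD_e\int\psi\Big\}\Big|\le C\eta\mu.$$

*Proof.* By Lemma 1, changing $\psi$ by $\epsilon$ in $L^1$ changes the sum by $O(\epsilon\mu)$ in expectation. We may therefore assume that $\psi$ is Lipschitz. Since $D_e\asymp1$, it suffices to bound
$$Z=\sum_ec_e\Big\{\psi(\xi/h)\chi/D_e-h^2\rho_e\int\psi\Big\}.$$
Let $W=\varphi(Z/\mu)$, where $\varphi$ is odd, Lipschitz and nondecreasing, vanishes on $[0,x]$, and equals 1 on $[2x,\infty)$. The constant $x$ is chosen below.

**Step 1: stability.** Let $S$ range either over the pairs $\{j,a\}$ with $(j,a)\in\mathcal E$, or over the triples obtained by adding a further peer of $j$ or $a$. Let $\operatorname{osc}_S$ denote the oscillation as $U_S$ varies. We claim that the average of $\mathrm E\operatorname{osc}_SW$ over $S$ tends to zero. Constants in this step may depend on $\eta$ and $\psi$.

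Work on $\Omega$ and the event of Lemma 5, and change $U_S$. The terms involving $\rho_e$ change by $O(\mu w)$ in total. A nonzero value of $\psi\chi$ fixes the ranks of both endpoints up to one unit. Only $O(1)$ pairs meeting $S$ therefore contribute to the other terms.

Any remaining pair that contributes, before or after the change, is a loop of the original configuration. From such a loop, $n^{o(1)}$ nodes are reachable by at most $K$ arcs. The fraction of sets $S$ containing one of these nodes, or a peer of one, is at most $n^{o(1)}d/n$. For all other $S$, Lemma 3(b) applies. The average of $\operatorname{osc}_SZ$ is thus at most
$$C(n/d)(\log n)^7\{\bar\lambda^Kw/h+n^{o(1)}d/n\}+C\mu w+C=o(\mu).$$
This proves the claim. It will be used through the following inequality, valid whenever $\mathrm E(|X_S|\mid U_{S^c})\le b$:
$$\big|\mathrm E(X_SW)-\mathrm E\{\mathrm E(X_S\mid U_{S^c})W\}\big|\le2b\,\mathrm E\operatorname{osc}_SW.\tag{S.7}$$
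The inequality also holds with $|W|$ in place of $W$.

**Step 2: exact centring.** For $S=\{j,a\}$, let $\mathcal J_e$ be the Jacobian determinant of $U_S\mapsto\xi$ from Lemma 1. Define
$$X_e=c_e\Big\{\psi(\xi/h)\mathcal J_e-h^2\rho_e\int\psi\Big\},\qquad Z'=\sum_eX_e.$$
A change of variables gives
$$\mathrm E\{\psi(\xi/h)\mathcal J_e\mid U_{S^c}\}=\int\psi(\xi/h)\,f_j\{U_j(\xi)\}\,f_a\{U_a(\xi)\}\,d\xi.$$
Suppose some value of $U_S$ gives a configuration in $\Omega$. By Lemma 3(a), the product of densities on the support of $\psi$ then equals $\rho_e+O(w)$, whatever the value of $U_S$ used in $\rho_e$. Hence $\mathrm E(X_e\mid U_{S^c})=O(wh^2)$ w.o.p. Also $\mathrm E(|X_e|\mid U_{S^c})\le Ch^2$ always. By (S.7), $\mathrm E(Z'W)=o(\mu)$.

**Step 3: comparison.** On $\Omega$, a pair with $\psi(\xi/h)\ne0$ is a loop. If it is untangled and $\chi=1$, then (S.5) gives $\mathcal J_e=1/D_e+O(\bar\lambda^K)$.

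If instead $\chi<1$, two adjacent order statistics in the definition of $\mathrm{gap}$ are within $2h$. Let $l$ attain one of them and put $S=\{j,a,l\}$. Each of $Y_j,Y_a,Y_l$ is then within $3h$ of one of a bounded list of order statistics of $\mathcal A_j\setminus S$ and $\mathcal A_a\setminus S$. Call this event $H_{e,l}$. Lemma 1 gives $\Pr(H_{e,l}\mid U_{S^c})\le Ch^3$, and there are $O(nd^2)$ choices of $(e,l)$.

By Lemma 5, $|Z-Z'|\le C\sum_{e,l}1(H_{e,l})$ up to a term with expectation $o(\mu)$. Applying (S.7) again and using $nd^2h^3=\eta\mu$, we obtain
$$x\mu\,\mathrm E|W|\le\mathrm E(ZW)\le C_2\eta\mu\,\mathrm E|W|+o(\mu).$$
Taking $x=2C_2\eta$ gives $\mathrm E|W|\to0$. Thus $\Pr(|Z|>2x\mu)\to0$. ∎

### S2. Proofs of the Main Results

Write $\partial_1\phi$ and $\partial_2\phi$ for the derivatives of $\phi_{ja}^{rs}$ in $y_j$ and $y_a$. The cutoff $\chi$ depends on neither variable. Each derivative is $\chi$ times a fixed bounded function of $\xi/h$. On the halves $\xi_1<0$ and $\xi_1>0$, the function for $\partial_1\phi$ integrates to $1/2$ and $-1/2$, respectively. The function for $\partial_2\phi$ integrates to zero on each half.

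On $\Omega$, any pair with $\phi_{ja}^{rs}\ne0$ is a loop. Suppose it is untangled and $B_\theta$ is supported on the arcs. Then, up to the errors in (S.5),
$$\nabla\phi_{ja}^{rs}\cdot(V_\theta)_{\cdot j}\approx\frac{\partial_1\phi+(B_\theta)_{aj}\,\partial_2\phi}{1-(B_\theta)_{aj}(B_\theta)_{ja}}.\tag{S.8}$$
We also use summation by parts. If an array $E(r,s)$ vanishes at the first rank $r$ above the box, then
$$\sum_{\rm box}G(r,s)\{E(r,s)-E(r+1,s)\}=\sum_{\rm box}g(r,s)E(r,s).\tag{S.9}$$

#### S2.1. Proof of Theorem 1

Suppose $z^*$ is farther than $\varrho_1/d$ from every true level. Since $d_i-1\ge d/2$, the true weights $b_i^{\theta_0}$ vanish at all ranks involved in $u$. By (S.8) and Lemma 5, w.o.p.
$$|M_u(\theta_0)-\operatorname{tr}\nabla u|\le C\bar\lambda^K(n/d)\log^7n+Cn^{1-c}/d.$$
Apply (S.6) with $t=(d/n)^{1/2}$, $x=\log^2n$ and $N\le(n/d)\log^7n$. This gives $\operatorname{tr}\nabla u=o\{n/(d\log n)\}$ w.o.p. By a union bound, no such point is flagged.

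Now let $z^*$ be the grid point nearest to $z_{0q}$. Its box contains all ranks that receive weight from level $q$. No other level gives weight to the box or to the next rank above it. Lemma 7 and (S.9), with $E=D^{\theta_0}-1$, give with probability tending to one
$$\operatorname{tr}\nabla u=\frac{h^2}2\sum_e\rho_e\sum_{\rm box}\{D^{\theta_0}_{ja}(r,s)-1\}+O(\eta\mu)=-\frac{\lambda_{0q}^2h^2}2\sum_e\rho_e+O(\eta\mu).$$
For small $\eta$ this is at most $-c\mu$, so $z^*$ is flagged. The separation in (2.2) now yields exactly one cluster for each level. ∎

#### S2.2. Proof of Theorem 2 and Corollary 1

By Theorem 1, with probability tending to one, $(\widetilde z_q)_q$ takes one of boundedly many deterministic values for which $\theta_0\in\widetilde\Theta$. By a union bound, we may fix one such value.

For $\theta\in\widetilde\Theta$, put $\Delta=\|\theta-\theta_0\|$. Then $\|B_\theta-B_{\theta_0}\|\le C\Delta$, and on $\Omega$ the matrix $B_\theta$ is supported on the arcs. By (2.2), the $q$-th box contains all ranks weighted by $z_q$. No other level gives weight to this box or to the next rank above it.

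**Step 1: a uniform version of Lemma 7.** Call a uniformly bounded family of arrays $(c_e)$ *tame* if, for each $\epsilon>0$, it is covered by a number of brackets that is bounded in $n$, each with average width at most $\epsilon$. Lemma 7 holds uniformly over a tame family. To see this, apply it to the endpoints of brackets of width $\eta$, and use $\psi\chi\ge0$ and $\rho_e\le C$.

Bounded families that are Lipschitz in $\theta$ are tame. So are bounded scalars, and sums and products of tame families. A bounded family that is coordinatewise monotone in one real parameter is also tame: partition the parameter range according to the average of the array.

Since $\tau(x)=(x+1)_+-2x_++(x-1)_+$, the quotient
$$\frac{\tau\{r-\ell_a(z)\}-\tau\{r-\ell_a(z_{0q})\}}{d(z-z_{0q})}$$
is a combination of three difference quotients of convex functions. Each is bounded and monotone in $z$. It follows that $(b^\theta-b^{\theta_0})/\Delta$ is tame. So are
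$$\frac1\Delta\Big(\frac1{D^\theta}-\frac1{D^{\theta_0}}\Big)\qquad\text{and}\qquad\frac1\Delta\Big(\frac{b^\theta}{D^\theta}-\frac{b^{\theta_0}}{D^{\theta_0}}\Big).$$

**Step 2: identification.** By Lemma 5, tangled loops and the errors in (S.8) contribute $o(\mu)\Delta$ to $M_u(\theta)-M_u(\theta_0)$. Apply Step 1 to the remaining terms, splitting the derivatives into positive and negative parts on each half. The terms in $\partial_2\phi$ have zero integral. Using (S.9) with $E=D^{\theta_0}/D^\theta-1$, we obtain
$$M_u(\theta)-M_u(\theta_0)=\frac{h^2}2\sum_e\rho_e\sum_{\rm box}g_{ja}(r,s)\,\frac{D_{ja}^{\theta_0}(r,s)-D_{ja}^\theta(r,s)}{D_{ja}^\theta(r,s)}+O(\eta\mu\Delta).\tag{S.10}$$
With probability tending to one, this holds for all $\theta\in\widetilde\Theta$ and all fields in Algorithm 2.

Given $\theta$, choose a net point $\theta^*$ within distance $\eta$. Then $D^{\theta^*}/D^\theta=1+O(\eta)$. The interpolation weights satisfy
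$$\sum_r\tau(r-\ell)=1,\qquad\sum_rr\,\tau(r-\ell)=\ell.$$
Put $x_q=d(z_q-\widetilde z_q)$ and $x_{0q}=d(z_{0q}-\widetilde z_q)$. For the two fields attached to $(\theta^*,q)$, the inner sums in (S.10) equal, up to $O(\eta\Delta)$,
$$\lambda_q^2-\lambda_{0q}^2\qquad\text{and}\qquad\lambda_q^2x_q-\lambda_{0q}^2x_{0q}.$$
These do not depend on $e$. The map $(\lambda,x)\mapsto(\lambda^2,\lambda^2x)$ is bi-Lipschitz when $\lambda$ has a fixed sign, $c_\lambda\le|\lambda|\le1$ and $|x|\le\varrho_1$. Hence, for small $\eta$,
$$\max_u|M_u(\theta)-M_u(\theta_0)|\ge c\mu\|\theta-\theta_0\|\qquad\text{for all }\theta\in\widetilde\Theta.\tag{S.11}$$

**Step 3: rate.** Lemma 6 with $t=\mu^{-1/2}$ gives $\max_u|M_u(\theta_0)|=O_p(\mu^{1/2}+h\mu)$. By (S.11) and the definition of $\widehat\theta$,
$$c\mu\|\widehat\theta-\theta_0\|\le2\max_u|M_u(\theta_0)|.$$
Thus $\|\widehat\theta-\theta_0\|=O_p\{(d/n)^{1/2}+d^{-1}\}$. The norm multiplies errors in the levels by $d$, so this is the first assertion.

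Consider the Gaussian model. On $\Omega$, $\|R_\theta(Y)-R\|\le C\Delta$. The correction in (3.2) therefore changes by $O_p(h\mu)\Delta$ between $\theta_0$ and $\theta$, and (S.11) is preserved. At $\theta_0$, the regression estimates $\beta$ and $\sigma^2$ with error $O_p(n^{-1/2})$. So (3.2) differs from the score-corrected moment of Lemma 6 by $O_p(h\mu n^{-1/2})$. It is thus $O_p(\mu^{1/2})$, which proves the second assertion.

Finally, on $\Omega$ the function $Y_i^\dagger(z)$ is $\kappa\log^2n$-Lipschitz near the true levels. Corollary 1 follows. ∎

#### S2.3. Proof of Theorem 3

We use the two-point bound (Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler divergence at most $1/8$, then under one of them any estimator errs by at least half the parameter distance with probability at least $1/4$.

Take $z=1/2+1/(4\kappa d)$ and $z'=z+x/d$, where $0<x\le(d/n)^{1/2}$. For every $i$, the fractional part of $\ell_i(z)$ lies in $[1/(8\kappa),3/4]$. Thus $z$ and $z'$ interpolate between the same two ranks. Write $\Delta R$ and $\Delta B$ for the changes in $R$ and $B$ at fixed $Y$. Then $B\ge0$ and $|\Delta B|\le\epsilon B$ entrywise, with $\epsilon=8\kappa^2x$.

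Gaussian integration by parts gives $\mathrm E(U^\top\Delta R)=\mathrm E\operatorname{tr}(\Delta B\,V)$. Expanding the log-determinants in (2.3) yields
$$\mathrm{KL}=\frac12\mathrm E\|\Delta R\|_2^2+\sum_{k\ge1}\frac1k\,\mathrm E\big\{\operatorname{tr}(B+\Delta B)^k-\operatorname{tr}B^k-k\operatorname{tr}(B^{k-1}\Delta B)\big\}.\tag{S.12}$$
The term in braces is at most $\{(1+\epsilon)^k-1-k\epsilon\}\operatorname{tr}B^k$.

Lemmas 1–3 use only part (i) of Assumption 1. Lemma 2 gives $\mathrm E\|\Delta R\|_2^2\le Cx^2nw^2$, because $\|\Delta R\|\le Cx\|Y\|$ always and $\Omega$ holds w.o.p. Since $\operatorname{tr}B^k\le n\lambda^k$, terms with $k>K_1:=C\log n$ are negligible. Therefore
$$\mathrm{KL}\le Cx^2\Big\{nw^2+1+\sum_{k\le K_1}k\,\mathrm E\operatorname{tr}B^k\Big\}.\tag{S.13}$$

**(a)** We have $\sum_{k\ge1}\operatorname{tr}B^k=\sum_j\partial R_j/\partial U_j$, and $R_j$ is nondecreasing in $U_j$. The Gaussian density is less than 1. Hence the conditional expectation of $\partial R_j/\partial U_j$, given the other errors, is at most $\operatorname{osc}_{\{j\}}R_j$. By Lemma 3(a), this is at most $Cw$ w.o.p., and the derivative is always bounded. Thus
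$$\mathrm{KL}\le Cx^2(n/d)\log^3n.$$
Take $x=c(d/n)^{1/2}(\log n)^{-3/2}$.

**(b)** It suffices to bound the sum in (S.13) by $Cn/d$ and take $x=c(d/n)^{1/2}$. Interpret $\operatorname{tr}B^k$ as a weighted count of closed walks.

*Walks on two nodes.* These contribute at most $C\,\mathrm E\#\{(j,a):B_{ja}B_{aj}>0\}$. Suppose $j$ has a given relevant rank $r$ in $\mathcal A_a$, and $a$ has a given relevant rank $s$ in $\mathcal A_j$. Let
$$v=\max\{T_{aj}(r)-Y_j,\ T_{ja}(s)-Y_a\}.$$
By Lemma 1, this rank event together with $v\le1/d$ has probability $O(d^{-2})$. By (S.1) and Lemma 1, the rank event together with $\Omega$ and $v\in(t,2t]$ has probability at most $Ce^{-cdt}t^2$. On $\Omega$ we have $v\le w$. Summing over dyadic $t\in[1/d,w]$ gives $O(d^{-2})$. These walks therefore contribute $O(n/d)$.

*Other walks.* Each has a rotation that begins $j,a,m$ with $m\ne j$. Their contribution is at most
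$$K_1^2\sum_j\mathrm E\sum_{a,\ m\ne j}B_{ja}B_{am}V_{mj}.\tag{S.14}$$
Condition on the configuration $U^{(j)}$ with $U_j$ resampled, and suppose it lies in $\Omega$. By Lemma 3(a), only the $O(\log^6n)$ paths $j\to a\to m$ in its arc graph can contribute.

Since $V_{mj}=\partial Y_m/\partial U_j\ge0$, its conditional expectation is at most $\operatorname{osc}_{\{j\}}Y_m\le Cw$. By Lemma 3(b), this improves to $C\bar\lambda^Kw$ unless $j$ is *bad*. Here bad means that some such path continues, avoiding $j$ and using at most $K$ further arcs, to a node $l\in\mathcal A_j$. We allow $l=m$. There are two cases.

- If $l\ne a$, there is a simple path from $j$ to $l$ with $2\le k\le K+2$ arcs. Its last node is a common peer of $j$ and the preceding node. There are at most $(\kappa d)^{k-1}dn^{-\gamma}$ possible paths, and each has probability at most $(Cw_1)^k$ by (S.4).
- If $l=a$, there is a simple cycle through $a$ with $k\le K+1$ nodes and last arc $m'\to a$. Apply (S.4) with the triple $(a;j,m')$. Summed over $j$, the probability is at most $(\kappa d)^{k-2}(Cw_1)^k\,\mathrm EN_{\rm cl}$.

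By Lemma 4, the expected number of bad nodes is at most $n^{1-c}$ for some $c>0$. Hence (S.14) is at most
$$C(\log n)^8\,nw\,(\bar\lambda^K+n^{-c})+o(1)=o(n/d).\qquad∎$$

#### S2.4. Proof of Proposition 1

All nodes on one side of a component have the same peer set. On each side, $Y-U$ is therefore constant. It follows that
$$\Delta R_j=\lambda\{U_j^\dagger(z')-U_j^\dagger(z)\},$$
which does not depend on $U_j$. Thus $\mathrm E(U^\top\Delta R)=0$. Each component contributes $1-\lambda^2$ to the determinant in (2.3), whatever the level. Hence $\mathrm{KL}=\frac12\mathrm E\|\Delta R\|_2^2$.

Central spacings of a Gaussian sample of size $d$ have second moment $O(d^{-2})$. Minkowski's inequality then gives $\mathrm{KL}\le Cn(z'-z)^2$. Take $z=1/2$ and $z'=z+cn^{-1/2}$. ∎
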